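\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\tr}{tr}

\title{Closed-Loop Games between Coalitions and Crowds:\\ Gevrey Well-Posedness and the Mean Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study closed-loop games between several large populations of diffusing agents. Each population is either a coalition, which minimizes its average cost, or a crowd of selfish agents. We prove that the system of Bellman and master equations has a unique analytic solution for uniformly analytic data. With at most one coalition, the same holds in the Gevrey class of order $2$. The horizon is short, or arbitrary if the agents are subject to a sufficiently strong linear confinement. When the terminal costs also have Gevrey bounds on their full gradients, the exact Nash equilibria of the game with $N$ agents per population converge at rate $1/N$. This holds in both regimes for analytic data, and on short horizons for data of order $2$. Two examples show that the orders $1$ and $2$ in the existence theorem are optimal, in the sense that no weaker Gevrey norm of the data controls both the lifespan and the $C^2$ norm of the feedbacks.
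\end{abstract}

\section{Introduction}

\subsection{General introduction}

A large population can behave in two ways. Its agents may follow a planner who minimizes their average cost, as in mean field type control. We then call it a \emph{coalition}. They may instead each minimize their own cost, as in a mean field game. We then call it a \emph{crowd}. When several populations observe each other's distributions, a coalition has to anticipate how the others react to its moves.

Bensoussan, Huang and Lauri\`ere \cite{BHL} showed formally that, for this reason, the closed-loop equilibrium between two coalitions is described by a system of master equations, or equivalently by a Bellman system on the space of measures. They did not study the solvability of this system, its relation with games with finitely many agents, or games between a coalition and a crowd. These are the questions that we address. The closest earlier results are the following.

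\smallskip
(1) Fujii \cite{Fujii} constructed equilibria for coalitions, crowds and mixtures of both, when each population takes the flows of the others as given. The reaction terms are then absent. Closed-loop equilibria have been studied in discrete time \cite{LL,SKM}, for linear-quadratic models \cite{ZKLB} and for zero-sum games \cite{CP}.

(2) For crowds alone, master equations are well posed in classes of finite smoothness, on short horizons or under monotonicity, and a smooth solution yields convergence of the Nash equilibria \cite{CDLL,MZZ}. A major player can be added \cite{CCP,DM,MZZ}. The analysis in \cite{CCP,DM} uses the noise in her state. A coalition has no such noise, since its distribution evolves deterministically.

(3) In finite dimension, the Hamilton--Jacobi system of a deterministic nonzero-sum game is generically not hyperbolic, so its Cauchy problem is ill posed \cite{BS,Br}. Analytic strategies for such games were considered in \cite{PC}.

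\smallskip
The Bellman system of \cite{BHL} is of first order in the measures, and the individual noise does not remove the obstruction in (3). We show that the regularity needed to solve it depends on the number of coalitions. It is analyticity if there are at least two. It is the Gevrey class of order $2$ if one coalition faces crowds. The reason is that a coalition's equation contains the derivative of its opponents' feedbacks with respect to the measures, while a crowd's equation contains these feedbacks undifferentiated. Between two coalitions, one derivative is lost at each integration in time. Between a coalition and a crowd, one is lost every two integrations.

Theorem \ref{th:main} gives existence and uniqueness in these classes, for general nonseparable Hamiltonians and without monotonicity, on short horizons or under strong confinement. Theorem \ref{th:conv} gives convergence of the exact equilibria of the finite game, under a further bound on the crowds' terminal costs and, for order $2$, on short horizons only. Theorem \ref{th:sharp} states in what sense the two orders are optimal. To our knowledge, these are the first such results for the nonlinear nonzero-sum system of \cite{BHL}.

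The proofs are carried out in the finite game, with norms that do not deteriorate as $N$ grows. Estimates of this kind, at low order, appear in \cite{CR}, and the passage from symmetric functions to functions of measures is due to Lions \cite{Card}. Shrinking radii come from the Cauchy--Kovalevskaya theory \cite{Nir}, and the use of Gevrey classes for weakly hyperbolic systems from \cite{LO}. In the class of order $2$, our estimates for the finite game hold only for about $\sqrt N$ derivatives. They give an approximate equilibrium with error $2^{-\sqrt N}$. We correct it to an exact one by a stability estimate that loses a factor $e^{C\sqrt N\,T}$.

\subsection{Mathematical framework}\label{sec:frame}

There are $I$ populations in $\R^d$. Their distributions form a vector $m=(m_1,\dots,m_I)\in\mathcal P_1(\R^d)^I$, and we use the distance $W_1$. In the finite game, population $i$ is a set $A_i$ of $N\ge2$ agents. We write $z=(z_a)$ for the positions of all agents, $m^z$ for the vector of empirical measures, and $\partial_a$ for the gradient in $z_a$.

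For a smooth function $\phi$ of finitely many real variables $y_\mu$, let
\[
[\phi]_k=\sum_{\mu_1,\dots,\mu_k}\sup\big|\partial_{y_{\mu_1}}\cdots\partial_{y_{\mu_k}}\phi\big| ,
\]
with a further sum over components if $\phi$ is not scalar. Setting some variables equal to each other does not increase $[\phi]_k$. Because the supremum is inside the sum, symmetry gives pointwise information: if $\phi$ is symmetric in a set of $N'$ agents containing $c$, then
\begin{equation}\label{eq:sym}
[\partial_c\phi]_k\le[\phi]_{k+1}/N' .
\end{equation}

Let $\Phi(x,m)$ be continuous, where $x$ is a finite-dimensional variable that may be absent, and put $\Phi^N(x,z)=\Phi(x,m^z)$. We write $\Phi\in\G^s$ if each $\Phi^N$ is smooth and there are $C,R$ such that
\begin{equation}\label{eq:gev}
[\Phi^N]_k\le CR^kk!^s\qquad\text{for all $N$ and all }k\ge0 .
\end{equation}
We write $\Phi\in\dot\G^s$ if this is required only for $k\ge1$. The case $s=1$ is the analytic class. We call \eqref{eq:gev} a \emph{Gevrey bound}. By Lemma \ref{lem:lim}, such functions have Lions derivatives $D_{m_j}\Phi(x,m)(\xi)$ of all orders, and these belong to $\G^s$.

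\medskip
Section \ref{sec:pb} defines the problems and states the two main theorems. Section \ref{sec:br} contains the estimates on best responses. Sections \ref{sec:master} and \ref{sec:nash} treat the limit system and the finite game. Section \ref{sec:ex} gives examples and proves optimality.

\section{Games between Coalitions and Crowds}\label{sec:pb}

\subsection{Definition of the problem}

Let $\mathcal C$ be the set of coalitions and $\mathcal M$ the set of crowds. An agent of population $i$ who uses the control $v$ has drift $g_i(x,m,v)-\kappa x$ and running cost $f_i(x,m,v)$. She is driven by her own Brownian motion, with volatility $\sqrt{2\nu}$. Here $\nu>0$ is fixed and $\kappa\ge0$ is the strength of the confinement. The Hamiltonians are
\[
H_i(x,m,p)=\inf_v\big[f_i(x,m,v)+p\cdot g_i(x,m,v)\big].
\]
The terminal cost is $h_i(m)$ for a coalition and $h_i(x,m)$ for a member of a crowd. Throughout, $t\in[0,T]$ denotes the \emph{time remaining}.

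A coalition has a value $V_i(t,m)$, and we set $P_i(t,x,m)=D_{m_i}V_i(t,m)(x)$. For a crowd we set $P_i=Q_i$, where $Q_i(t,x,m)$ is the gradient in $x$ of an agent's value. Let $b_i=D_pH_i(x,m,P_i)$ and
\[
\cA\Phi=\sum_{j=1}^I\int\Big[\nu\diver_\xi D_{m_j}\Phi(\xi)+\big(b_j(t,\xi,m)-\kappa\xi\big)\cdot D_{m_j}\Phi(\xi)\Big]m_j(d\xi).
\]

\begin{problem}[Master system]\label{pb:master}
Find $(V_i)_{i\in\mathcal C}$ and $(Q_i)_{i\in\mathcal M}$ such that $V_i(0)=h_i$, $Q_i(0)=D_xh_i$ and
\begin{align}
\partial_tV_i&=\cA V_i+\int\big[H_i(x,m,P_i)-b_i\cdot P_i\big]m_i(dx),\label{eq:V}\\
\partial_tQ_i&=\cA Q_i+\nu\Delta_xQ_i+(b_i-\kappa x)\cdot D_xQ_i-\kappa Q_i+(D_xH_i)(x,m,Q_i).\label{eq:Q}
\end{align}
\end{problem}

For two coalitions and $\kappa=0$, this is the Bellman system of \cite[Section 3]{BHL} with constant diffusion. Its flat derivatives give the four master equations of that paper. Equation \eqref{eq:Q} is the gradient of the master equation
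\begin{equation}\label{eq:U}
\partial_tU_i=\cA U_i+\nu\Delta_xU_i-\kappa x\cdot D_xU_i+H_i(x,m,D_xU_i),\qquad U_i(0)=h_i .
\end{equation}
A \emph{Gevrey solution} is a classical solution with $V_i(t)\in\dot\G^s$ and $Q_i(t)\in\G^s$, with constants uniform in $t$.

\begin{remark}
Suppose that the infimum defining $H_i$ is attained at $\hat v_i(x,m,p)$. A Gevrey solution then gives a closed-loop equilibrium $\hat v_i(x,m,P_i)$ from every initial condition, by the usual verification argument. For a coalition, apply the chain rule to $V_i$ along a deviation. For a member of a crowd, fix an equilibrium flow and let $u$ be the cost of her feedback. Along the flow, $D_xu-Q_i$ solves a homogeneous linear parabolic system with zero data. It therefore vanishes, and $u$ solves her Hamilton--Jacobi--Bellman equation.
\end{remark}

In the finite game, a \emph{player} $\pi$ is either a set $A_i$ with $i\in\mathcal C$, or a singleton $\{a\}$ with $a$ in a crowd. She controls the agents in $\pi$, observes $z$, and pays their average running cost plus the terminal cost. For $a\in A_i$ put $H_a(z,p)=H_i(z_a,m^z,p)$.

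\begin{problem}[Nash system]\label{pb:nash}
Find functions $w^\pi(t,z)$, equal to $h_i(m^z)$ or $h_i(z_a,m^z)$ at $t=0$, such that
\begin{equation}\label{eq:nash}
\partial_tw^\pi=\nu\Delta w^\pi-\kappa z\cdot Dw^\pi+\frac1{|\pi|}\sum_{a\in\pi}H_a\big(z,|\pi|\,\partial_aw^\pi\big)+\sum_{b\notin\pi}\beta_b\cdot\partial_bw^\pi .
\end{equation}
Here $\beta_b=D_pH_b(z,p_b)$, and $p_b=|\pi'|\,\partial_bw^{\pi'}$ for the player $\pi'$ containing $b$.
\end{problem}

We call $p_b$ the \emph{costate} of $b$. The feedbacks $\hat v_i(z_a,m^z,p_a)$ form a Markov perfect equilibrium.

\subsection{Main results}

We make the following assumption.

\medskip\noindent\textbf{(H)} \emph{Either $s=1$, or $s=2$ and there is at most one coalition. For each $M$, the restriction of $H_i$ to $|p|\le M$ belongs to $\G^s$. Moreover $h_i\in\dot\G^s$ for $i\in\mathcal C$, and $D_xh_i\in\G^s$ for $i\in\mathcal M$.}

\medskip\noindent
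``The data'' means $d$, $I$, $\nu$ and the constants in these bounds. It does not include $\kappa$ or $T$.

\begin{theorem}\label{th:main}
Assume \textup{(H)}. There is $\Gamma$, depending only on the data, such that Problem \ref{pb:master} has a Gevrey solution on $[0,T]$ whenever
\begin{equation}\label{eq:cond}
(\Gamma-\kappa)\,T\le1 .
\end{equation}
Its Gevrey constants depend only on the data. For any $\kappa\ge0$ and $T>0$, there is at most one Gevrey solution.
\end{theorem}

Condition \eqref{eq:cond} holds if $T\le1/\Gamma$, and it holds for every $T$ if $\kappa\ge\Gamma$.

\begin{theorem}\label{th:conv}
Assume \textup{(H)}, and add to the data the assumption that $h_i\in\dot\G^s$ for $i\in\mathcal M$. There are $\Gamma,C,N_0$, depending only on the data, with the following property. Suppose that
\begin{itemize}
\item[(a)] $s=1$, $(\Gamma-\kappa)T\le1$ and $N\ge2$, or
\item[(b)] $s=2$, $\Gamma T\le1$ and $N\ge N_0$.
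\end{itemize}
Then $Q_i=D_xU_i$ for a solution $U_i$ of \eqref{eq:U}, and Problem \ref{pb:nash} has a unique classical solution with bounded gradient. For all $t$, $z$ and $a\in A_i$,
\[
|p_a(t,z)-P_i(t,z_a,m^z)|\le\frac CN,\qquad |w^\pi(t,z)-W^\pi(t,z)|\le\frac{Ct}N ,
\]
where $W^{A_i}=V_i(t,m^z)$ for a coalition and $W^{\{a\}}=U_i(t,z_a,m^z)$ for a member of a crowd.
\end{theorem}

In particular, for analytic data and $\kappa\ge\Gamma$, the costates converge uniformly in the horizon.

\section{Best Responses in the Finite Game}\label{sec:br}

\subsection{Equations for the gradients}

Given costates $p$, and hence drifts $\beta$, equation \eqref{eq:nash} is a scalar equation for the value $w^\pi$ of the best response of $\pi$. We describe its gradient by
\[
r^\pi_c=N\partial_cw^\pi\quad\text{for a coalition},\qquad
q_a=\partial_aw^\pi,\quad\zeta^\pi_c=N\partial_cw^\pi\ \ (c\ne a)\quad\text{for }\pi=\{a\}.
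\]
The new costates $p^+_a$ are $r^\pi_a$ for $a$ in a coalition $\pi$, and $q_a$ otherwise. Put $\beta_a^+=D_pH_a(z,p_a^+)$ and
\[
\cL^\pi=\partial_t-\nu\Delta+\kappa z\cdot D+\kappa-\sum_{a\in\pi}\beta^+_a\cdot\partial_a-\sum_{b\notin\pi}\beta_b\cdot\partial_b,\qquad
J^\pi_c(\beta,\phi)=\sum_{b\notin\pi}\partial_c\beta_b\cdot\phi_b .
\]
Differentiating \eqref{eq:nash} gives, with $\epsilon=1$,
\begin{align}
\cL^\pi r_c^\pi&=\sum_{a\in\pi}(\partial_cH_a)(z,r^\pi_a)+J_c^\pi(\beta,r^\pi),\label{eq:r}\\
\cL^\pi q_a&=(\partial_aH_a)(z,q_a)+\frac\epsilon NJ_a^\pi(\beta,\zeta^\pi),\label{eq:q}\\
\cL^\pi\zeta^\pi_c&=N(\partial_cH_a)(z,q_a)+J_c^\pi(\beta,\zeta^\pi).\label{eq:z}
\end{align}
This case is used under the assumptions of Theorem \ref{th:conv}. For Theorem \ref{th:main} we use the variant $\epsilon=0$, in which single agents ignore their effect on the others. In that variant $\zeta$ and \eqref{eq:z} are omitted, and $q_a$ solves \eqref{eq:q} with $q_a(0)=D_xh_i(z_a,m^z)$.

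Write $X=(r,q,\zeta)$, and let $\cT X$ be the response to the costates of $X$. The substitution $z\mapsto e^{-\kappa t}z$ removes the linear drift and leaves semilinear heat equations. Hence, for fixed $N$, Duhamel's formula gives a unique local response with all derivatives bounded. Each $[\cT X(t)]_k$ is continuous in $t$, and the response continues as long as these seminorms stay bounded for $k\le1$.

By uniqueness, $\cT$ preserves equivariance under permutations within each population, and all families below are equivariant. For such a family, $[\,\cdot\,]_k$ denotes the sum of the seminorms over one representative of each symmetry class of indices. There are at most $I^2$ classes. By \eqref{eq:sym}, for every agent $c$,
\begin{equation}\label{eq:col}
\sum_b[\partial_c\beta_b]_k\le3[\beta]_{k+1}.
\end{equation}
Also by \eqref{eq:sym}, the initial value of $X$, the functions $\partial_aH_a$, and the functions $N\partial_cH_a$ with $c\ne a$ satisfy Gevrey bounds independent of $N$.

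\subsection{Weighted norms}

Fix $\rho_0\in(0,1]$ and $\Gamma\ge1$ satisfying \eqref{eq:cond}. Put $\gamma=(\Gamma-\kappa)_+$ and $\rho=\rho_0e^{-\gamma t}$, so that $\rho_0/e\le\rho\le\rho_0$. Let $\langle F\rangle$ be the supremum of $\int F\,dt$ over subintervals of $[0,T]$ of length at most $1/\Gamma$. Define
\[
\hat\phi_k=\frac{\rho^k[\phi]_k}{k!^s},\qquad
|\phi|_{\sigma,n}=\sum_{k=0}^n(k+1)^\sigma\hat\phi_k,\qquad
\|\phi\|_{\sigma,n}=\sup_t|\phi|_{\sigma,n}+\Gamma\big\langle|\phi|_{\sigma+1,n}\big\rangle .
\]
With $\theta=s-1$, let
\[
\|X\|_n=\|r\|_{0,n}+\|q\|_{\theta,n}+\|\zeta\|_{-\theta,n},\qquad
\cD_n(X)=|r|_{1,n}+|q|_{s,n}+|\zeta|_{1-\theta,n}.
\]
Thus $\langle\cD_n(X)\rangle\le\|X\|_n/\Gamma$. Let $p^{-\pi}$ and $\beta^{-\pi}$ denote the costates and drifts of the agents outside a coalition $\pi$. Then
\begin{equation}\label{eq:key}
|p|_{1,n}\le\cD_n(X),\qquad|p^{-\pi}|_{s,n}\le\cD_n(X).
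\end{equation}
For $s=2$, the second inequality holds because every agent outside $\pi$ belongs to a crowd. This is where the number of coalitions matters.

In this section, $C$ may depend on $\rho_0$, on the data and on the assumed bounds. It never depends on $N,n,\Gamma,\kappa$ or $T$.

\begin{lemma}\label{lem:calc}
Let $\sigma\in\{0,1,2\}$.
\begin{itemize}
\item[(i)] $|\phi\psi|_{\sigma,n}\le|\phi|_{\sigma,n}|\psi|_{\sigma,n}$.
\item[(ii)] Let $\Phi(z,p)$ satisfy $[\Phi]_k\le C_\Phi R^kk!^s$ on $|p|\le M$. If $[\phi]_0\le M$ and $\rho+\sum_{k=1}^n\hat\phi_k\le1/(2R)$, then $|\Phi(z,\phi)|_{\sigma,n}\le CC_\Phi(1+|\phi|_{\sigma,n})$.
\item[(iii)] For $J=J_c^\pi(\beta,\phi)$, with $\pi$ a coalition in the first inequality,
\[
|J|_{0,n}\le C|\beta^{-\pi}|_{s,n+1}|\phi|_{0,n},\qquad
|J|_{-\theta,n}\le C|\beta|_{1,n+1}|\phi|_{-\theta,n},\qquad
|J|_{\theta,n}\le(n+1)^{2\theta}|J|_{-\theta,n}.
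\]
\end{itemize}
\end{lemma}

\begin{proof}
Leibniz's rule gives $[\phi\psi]_k\le\sum_j\binom kj[\phi]_j[\psi]_{k-j}$, and (i) follows.

For (ii), put $\psi_k=\hat\phi_k+\rho\mathbf 1_{k=1}$. We have $\ell!\,k_1!\cdots k_\ell!\le k!$ when $k_j\ge1$ and $\sum k_j=k$. Fa\`a di Bruno's formula therefore gives, for $k\ge1$,
\[
\widehat{\Phi(z,\phi)}_k\le C_\Phi\sum_{\ell\ge1}R^\ell\sum_{k_1+\dots+k_\ell=k,\ k_j\ge1}\psi_{k_1}\cdots\psi_{k_\ell}.
\]
Multiply by $(k+1)^\sigma\le(\ell+1)^\sigma\sum_jk_j^\sigma$ and sum over $k\le n$. The series in $\ell$ converges because $R\sum_{k=1}^n\psi_k\le1/2$.

For (iii), Leibniz's rule and \eqref{eq:col} give
\[
\hat J_k\le\frac3\rho\sum_{j+l=k}\binom kj^{1-s}(j+1)^s\,\hat\beta_{j+1}\hat\phi_l ,
\]
where only populations with agents outside $\pi$ contribute to $\hat\beta$. This proves the first inequality, and the second when $s=1$. For $s=2$, use $(j+1)(l+1)\le(k+1)\binom kj$, which holds because $\min(j,l)+1\le\binom kj$. The third inequality is immediate.
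\end{proof}

Taking $\rho$ small in (i) and (ii) shows that Gevrey bounds are preserved by products and compositions.

\begin{lemma}\label{lem:lin}
Let $\phi$ solve $(\partial_t-\nu\Delta+\kappa z\cdot D+\kappa-\sum_b\beta_b\cdot\partial_b)\phi=S$, where $\phi,\beta,S$ have bounded derivatives of all orders. Here $[\beta]_k$ may be any upper bound for $\max_b[\beta_b]_k$. For $\sigma\in\{-1,0,1\}$, let
\[
F=|S|_{\sigma,n}+|\beta|_{0,n}|\phi|_{\sigma+1,n}+|\beta|_{1,n}|\phi|_{\sigma,n}.
\]
Then $\|\phi\|_{\sigma,n}\le6|\phi(0)|_{\sigma,n}+C\langle F\rangle$. If $\sigma\ge0$, then also
\[
\sum_{k=1}^n\hat\phi_k(t)\le3\sum_{k=1}^n\hat\phi_k(0)+C\langle F\rangle .
\]
\end{lemma}

\begin{proof}
Differentiate the equation $k$ times. The damping becomes $\kappa(k+1)$, and the commutators with the drift have total size at most $\sum_{j=1}^k\binom kj[\beta]_j[\phi]_{k+1-j}$. Put $l=k+1-j$. After multiplication by $\rho^k/k!^s$, the $j$-th term is
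\[
\rho^{-1}\binom kj^{1-s}l^s\,\hat\beta_j\hat\phi_l\le\rho^{-1}\,l\,\hat\beta_j\hat\phi_l ,
\]
because $\binom kj\ge l$. Let $F_k$ be $\hat S_k$ plus the sum of these terms. Since $k+1=j+l$, we have $\sum_{k\le n}(k+1)^\sigma F_k\le CF$ for each of the three values of $\sigma$.

Apply the maximum principle to each derivative separately and add. Since $\kappa+\gamma\ge\Gamma$ and $\gamma t\le1$, we obtain $\hat\phi_k\le eY_k$, where
\[
Y_k'+\Gamma(k+1)Y_k=F_k,\qquad Y_k(0)=\hat\phi_k(0).
\]
Now $Y_k(t)\le Y_k(0)+\int_0^te^{-\Gamma(t-t')}F_k\,dt'$, and $\int_0^te^{-\Gamma(t-t')}F\,dt'\le2\langle F\rangle$. This gives the bounds at fixed time. Integrating the equation for $Y_k$ over an interval of length at most $1/\Gamma$ bounds the remaining part of the norm.
\end{proof}

\subsection{Iteration of best responses}

Let $X^0(t)$ be equal to the initial value for all $t$, and let $X^{j+1}=\cT X^j$. Put $K=\lceil\sqrt N\rceil$. We call $n$ \emph{admissible} if $\epsilon\theta=0$ or $n\le2K+1$. Then $\epsilon(n+1)^{2\theta}\le36N$, so Lemma \ref{lem:calc}(iii) bounds the last term of \eqref{eq:q} by
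\begin{equation}\label{eq:bad}
\frac\epsilon N|J_a^\pi(\beta,\zeta^\pi)|_{\theta,n}\le C|\beta|_{1,n+1}|\zeta|_{-\theta,n}.
\end{equation}

\begin{lemma}\label{lem:bd}
There are $\Gamma_1,C_1,R_1$, depending only on the data, such that if $(\Gamma_1-\kappa)T\le1$, then $X^j$ is defined on $[0,T]$ and
\[
[X^j(t)]_k\le C_1R_1^kk!^s .
\]
This holds for all $j,k$ if $\epsilon\theta=0$, and for $j,k\le K+1$ otherwise.
\end{lemma}

\begin{proof}
There is $M_0$ such that $\|X^0\|_n\le M_0$ for all $n$ and all small $\rho_0$. Let $M=24M_0$, and let $R$ be a Gevrey constant for the first derivatives of the $H_a$ on $|p|\le M$. Fix $\rho_0\le1/(4R)$ so small that $\sum_{k\ge1}\hat p_k(0)\le1/(48R)$. Let $\cB_n$ be the set of $X$ such that
\[
\|X\|_n\le M,\qquad\sup_t\sum_{k=1}^n\hat p_k\le\frac1{4R}.
\]
It contains $X^0$. We claim that, for large $\Gamma$, $\cT$ maps $\cB_{n+1}$ into $\cB_n$ for every admissible $n\ge1$.

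Let $X\in\cB_{n+1}$. Work on an interval $[0,T']$ on which $X^+=\cT X$ exists and satisfies the inequalities defining $\cB_n$. Put $\cD=\cD_{n+1}(X)+\cD_n(X^+)$, so that $\langle\cD\rangle\le2M/\Gamma$. By Lemma \ref{lem:calc}(ii) and \eqref{eq:key},
\[
|\beta|_{0,n}+|\beta^+|_{0,n}\le C,\qquad
|\beta|_{1,n+1}+|\beta^+|_{1,n}+|\beta^{-\pi}|_{s,n+1}\le C(1+\cD).
\]
Apply Lemma \ref{lem:lin} to \eqref{eq:r}, \eqref{eq:q} and \eqref{eq:z}, with $\sigma=0$, $\theta$ and $-\theta$ respectively. The terms containing $H_a$ are at most $C$, by Lemma \ref{lem:calc}(ii). The terms containing $J$ are at most $C(1+\cD)$, by Lemma \ref{lem:calc}(iii) and \eqref{eq:bad}. The two products in $F$ are also at most $C(1+\cD)$. Hence $\langle F\rangle\le C/\Gamma$, and
\[
\|X^+\|_n\le6M_0+\frac C\Gamma,\qquad\sum_{k=1}^n\hat p^+_k\le\frac1{16R}+\frac C\Gamma .
\]
For $\Gamma=\Gamma_1$ large, both inequalities defining $\cB_n$ are improved by a factor $2$. By continuity they hold on the whole interval of existence, which is therefore $[0,T]$. This proves the claim.

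If $\epsilon\theta=0$, every $X^j$ lies in every $\cB_n$. Otherwise $X^j\in\cB_{2K+2-j}$ for $j\le K+1$. The lemma follows because $\rho\ge\rho_0/e$.
\end{proof}

\begin{lemma}\label{lem:con}
Given $C_*,R_*$, there are $\rho_0,\Gamma,C$ such that the following holds under \eqref{eq:cond}, for every admissible $n$. Let $X,X^+,\tilde X,\tilde X^+$ satisfy $[\,\cdot\,]_k\le C_*R_*^kk!^s$ for $k\le n+1$, and let $X^+(0)=\tilde X^+(0)$. Suppose that $X^+$ and $\tilde X^+$ solve the response equations to $X$ and $\tilde X$, up to sources satisfying $[S]_k\le\eta R_*^kk!^s$ for $k\le n$. Then
\[
\|X^+-\tilde X^+\|_n\le\tfrac12\|X-\tilde X\|_{n+1}+C\eta .
\]
\end{lemma}

\begin{proof}
Choose $\rho_0$ so small that the four families are bounded in $|\cdot|_{3,n+1}$, and that Lemma \ref{lem:calc}(ii) applies to convex combinations of their costates and to the derivatives of $H_a$ of order at most two. Denote differences by $\delta$, and let $\cD=\cD_{n+1}(\delta X)+\cD_n(\delta X^+)$.

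We have $\delta\beta_b=\big(\int_0^1D_p^2H_b(z,\tilde p_b+\lambda\,\delta p_b)\,d\lambda\big)\delta p_b$. Lemma \ref{lem:calc} and \eqref{eq:key} give
\[
|\delta\beta|_{1,n+1}+|\delta\beta^+|_{1,n}+|\delta\beta^{-\pi}|_{s,n+1}\le C\cD .
\]
Let $\phi$ be a component of $X^+$, with its weight $\sigma\le1$. Apart from the sources $S$, the function $\cL^\pi\delta\phi$ consists of three kinds of terms.
\begin{itemize}
\item The difference of the drifts applied to $D\tilde\phi$. Its norm is at most $C\cD\,|\tilde\phi|_{1+s,n+1}\le C\cD$.
\item The difference of the terms containing $H_a$. As for $\delta\beta^+$, its norm is at most $C|\delta p^+|_{1,n}\le C\cD$.
\item The difference of the terms containing $J$. Since $J$ is bilinear, Lemma \ref{lem:calc}(iii) and \eqref{eq:bad} bound it by $C\cD$.
\end{itemize}
The two products in $F$ are also at most $C\cD$. Lemma \ref{lem:lin} yields
\[
\|\delta X^+\|_n\le C\eta+\frac C\Gamma\big(\|\delta X\|_{n+1}+\|\delta X^+\|_n\big),
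\]
and it remains to take $\Gamma$ large.
\end{proof}

Apply Lemma \ref{lem:con} to consecutive iterates, with $\eta=0$. If $\epsilon\theta=0$, then for every $n$,
\[
\|X^{j+1}-X^j\|_n\le2^{-j}\|X^1-X^0\|_{n+j}\le C2^{-j}.
\]
The iterates then converge, with all their derivatives, to a fixed point $X^\infty$ satisfying the bounds of Lemma \ref{lem:bd}. The values $w^\pi$ converge too, by \eqref{eq:nash}. If $\epsilon\theta=1$, we obtain instead
\begin{equation}\label{eq:almost}
\|X^{K+1}-X^K\|_0\le2^{-K}\|X^1-X^0\|_K\le C2^{-K}.
\end{equation}

\section{Master and Bellman Equations}\label{sec:master}

\subsection{Limits of symmetric functions}

Let $\phi^N(x,z)$ be smooth and symmetric within each population, where the populations have sizes $N-O(1)$. We write $\phi^N\to\Phi$ if $\phi^N(x^N,z^N)\to\Phi(x,m)$ whenever $x^N\to x$ and $m^{z^N}\to m$. For $a\in A_j$, we regard $N\partial_a\phi^N$ as a function of the same kind, with $\xi=z_a$ added to the variable $x$.

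\begin{lemma}\label{lem:lim}
Suppose that $\phi^N(0,0)$ is bounded and that $\limsup_N[\phi^N]_k\le M_k<\infty$ for each $k\ge1$. Then $\phi^N\to\Phi$ along a subsequence, for some $\Phi$ with continuous derivatives of all orders. Along any such subsequence,
\[
D_x\phi^N\to D_x\Phi,\qquad N\partial_a\phi^N\to D_{m_j}\Phi,
\]
and likewise for higher derivatives. Moreover $[\Phi^n]_k\le M_k$ for all $n$ and all $k\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:sym} and symmetry, $\phi^N$ is Lipschitz in $(x,m^z)$, uniformly in $N$. Extend it to all measures with the same constant. Since $\mathcal P_1$ is separable, a subsequence converges.

By \eqref{eq:sym} again, the same argument applies to $D_x\phi^N$ and $N\partial_a\phi^N$. Let $\Psi$ be a limit of the latter. Apply the fundamental theorem of calculus to independent samples of an integrable pair $(\xi,\xi')$, placed in population $j$. Writing $m^\lambda$ for the vector whose $j$-th entry is the law of $\xi+\lambda\xi'$, the law of large numbers gives
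\[
\Phi(x,m^1)-\Phi(x,m^0)=\int_0^1\mathbb E\big[\Psi(x,\xi+\lambda\xi',m^\lambda)\cdot\xi'\big]d\lambda .
\]
So $\Psi$ is the continuous Lions derivative of $\Phi$. It is determined by $\Phi$, and no further extraction is needed. The same holds for $D_x$, and by induction for higher derivatives.

Finally, divide each population into $n$ groups of nearly equal size, and place all agents of a group at one point. This does not increase $[\phi^N]_k$, and the resulting functions converge to $\Phi^n$.
\end{proof}

Applied to $\phi^N=\Phi^N$ and to its derivatives, the lemma proves the claim made in Section \ref{sec:frame}. It also gives, for $a\in A_j$,
\begin{equation}\label{eq:chain}
\partial_a\Phi^N=\frac1ND_{m_j}\Phi(z_a),\qquad
\Delta_a\Phi^N=\frac1N\diver_\xi D_{m_j}\Phi(z_a)+\frac1{N^2}\tr D^2_{m_jm_j}\Phi(z_a,z_a).
\end{equation}

\subsection{Proof of Theorem \ref{th:main}}

\paragraph{Existence.} Take $\epsilon=0$ and the fixed point $X^\infty$. Apply Lemma \ref{lem:lim} to the values $w^{A_i}(t)$ of the coalitions, and to $q_a(t)$ as a function of $x=z_a$ and of the other agents. By their equations, these functions are Lipschitz in $t$, uniformly in $N$ on sets where $x$ and the first moments are bounded. One subsequence therefore works for all $t$. The limits $V_i(t)$ and $Q_i(t)$ satisfy Gevrey bounds depending only on the data.

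Integrate \eqref{eq:nash} for coalitions, and \eqref{eq:q} for crowds, in time. Each sum over agents is an integral against an empirical measure. Its integrand converges locally uniformly, by Lemma \ref{lem:lim}, and grows at most linearly. Also $\partial_aH_a=D_xH_i+O(1/N)$. In the limit we obtain the integrated forms of \eqref{eq:V} and \eqref{eq:Q}. The derivatives of $V_i$ and $Q_i$ are continuous in $t$, by Lemma \ref{lem:lim} applied along convergent sequences of times. Hence the solution is classical.

\paragraph{Projection.} Given a Gevrey solution, define $Y=(r,q)$ by
\[
r^{A_i}_c=N\partial_c\big[V_i(t,m^z)\big],\qquad q_a=Q_i(t,z_a,m^z).
\]
By \eqref{eq:chain}, all first-order operators are projected exactly. The only discrepancies come from the Laplacian and from $\partial_aH_a-D_xH_i$. Each is $1/N$ times a derivative of $V_i$, $Q_i$ or $H_i$, evaluated at agents' positions and possibly averaged over an agent. So $V_i(t,m^z)$ satisfies \eqref{eq:nash}, and $q_a$ satisfies \eqref{eq:q}, up to $1/N$ times a function with a Gevrey bound.

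The error for a coalition is symmetric. By \eqref{eq:sym}, applying $N\partial_c$ to it preserves its order. Thus $Y$ is a response to itself in the sense of Lemma \ref{lem:con}, with $\eta=C/N$.

\paragraph{Uniqueness.} Let $Y$ and $\tilde Y$ be the projections of two Gevrey solutions. Take $\Gamma$ from Lemma \ref{lem:con}, depending on their Gevrey constants. On $[0,\min(T,1/\Gamma)]$,
\[
\|Y-\tilde Y\|_n\le\tfrac12\|Y-\tilde Y\|_{n+1}+C/N\qquad\text{for all }n .
\]
These norms are bounded in $n$, so $\|Y-\tilde Y\|_0\le2C/N$. Letting $N\to\infty$, the functions $D_mV_i$ and $Q_i$ of the two solutions agree. By \eqref{eq:V}, so do the $V_i$. Repeating the argument on intervals of the same length completes the proof. \qed

\section{Convergence of the Nash Equilibria}\label{sec:nash}

We prove Theorem \ref{th:conv}, taking $\epsilon=1$. Let $\bar X=X^\infty$ if $s=1$, and $\bar X=X^{K+1}$ if $s=2$. Let $\bar w,\bar p,\bar\beta$ be the corresponding values, costates and drifts.

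If $s=1$, then $\bar w$ solves Problem \ref{pb:nash}. If $s=2$, it does so up to the source
\begin{equation}\label{eq:res}
\mathsf R^\pi=\sum_{b\notin\pi}(\beta_b^K-\bar\beta_b)\cdot\partial_b\bar w^\pi,\qquad|\mathsf R^\pi|\le C2^{-K}.
\end{equation}
Here we used \eqref{eq:almost} and the bound $\sum_b|\partial_b\bar w^\pi|\le C$.

\subsection{Comparison with the limit}

The bounds of Lemma \ref{lem:bd} hold for each fixed $k$ once $N$ is large. As in Section \ref{sec:master}, a subsequence of $\bar w$ converges to functions $V_i,U_i\in\dot\G^s$ solving \eqref{eq:V} and \eqref{eq:U}, with constants depending only on the data. Then $(V_i,D_xU_i)$ is a Gevrey solution, so it is the one given by Theorem \ref{th:main}.

Let $Y=(r,q,\zeta)$ be the normalized gradient of the functions $W^\pi$. The costate of a member of a crowd is now $D_xU_i+N^{-1}D_{m_i}U_i(z_a)$. By this formula, \eqref{eq:chain} and Lemma \ref{lem:calc}, $W$ solves \eqref{eq:nash} up to $1/N$ times a function with a Gevrey bound. This error has the symmetry of $W^\pi$. By \eqref{eq:sym}, $Y$ is therefore a response to itself with $\eta=C/N$.

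After increasing $\Gamma$ by an amount depending only on the data, Lemma \ref{lem:con} gives
\[
\|X^{j+1}-Y\|_n\le\tfrac12\|X^j-Y\|_{n+1}+C/N .
\]
Iterate indefinitely if $s=1$. If $s=2$, use this with $n=K-j$ for $0\le j\le K$. In both cases,
\begin{equation}\label{eq:close}
\sup_t[\bar X-Y]_0\le C/N .
\end{equation}

\subsection{The exact equilibrium when $s=2$}

Assume $T\le1$, and look for a solution $w=\bar w+\omega$. For $b\in\pi'$ put $\delta p_b=|\pi'|\,\partial_b\omega^{\pi'}$. The equation is
\begin{equation}\label{eq:om}
\big(\partial_t-\nu\Delta+(\kappa z-\bar\beta)\cdot D\big)\omega^\pi=\sum_{b\notin\pi}D_p^2H_b(z,\bar p_b)\,\delta p_b\cdot\partial_b\bar w^\pi-\mathsf R^\pi+\mathcal N^\pi(t,z,D\omega),
\end{equation}
with $\omega(0)=0$. If every $D\omega^\pi$ has Euclidean norm at most $\varrho\le1/N$, then the Taylor remainder $\mathcal N^\pi$ is $CN^2\varrho$-Lipschitz for the maximum of these norms. It vanishes when $D\omega=0$.

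By \eqref{eq:col}, the row sums and column sums of $D\bar\beta$ are bounded. So is its Euclidean operator norm, by Schur's test. Let $\mathsf P_{t,t'}$ be the propagator of the left side of \eqref{eq:om}. The Bismut--Elworthy--Li formula \cite{EL} gives
\[
\sup_z|D\mathsf P_{t,t'}\phi|\le C(t-t')^{-1/2}\sup|\phi| ,
\]
where $C$ depends only on $\nu$ and that operator norm. In particular it is independent of the dimension and of $\kappa\ge0$.

Let $\mathsf x(t)=\sup_z|D\omega^\pi|$ for the coalition, or $\mathsf x=0$ if there is none. Let $\mathsf y(t)$ be the largest corresponding quantity for single agents. The sum in \eqref{eq:om} is at most $C\mathsf y$ when $\pi$ is the coalition, since all its opponents are single agents. When $\pi$ is a single agent, $|\partial_b\bar w^\pi|\le C/N$ for $b\notin\pi$, so the sum is at most $C(\mathsf y+\sqrt N\,\mathsf x)$.

We apply Duhamel's formula in the norm
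\[
\|\omega\|_*=\sup_te^{-\lambda t}\big(N^{1/4}\mathsf x(t)+\mathsf y(t)\big).
\]
The linear term defines an operator of norm at most $CN^{1/4}\lambda^{-1/2}$. This is at most $1/4$ if $\lambda=C_2\sqrt N$ with $C_2$ large. By \eqref{eq:res}, the source contributes at most $C_32^{-K}$.

Now increase $\Gamma$ so that $\Gamma T\le1$ implies $C_2T\le\frac12\log2$. On the ball $\|\omega\|_*\le2C_32^{-K}$ we then have
\[
\mathsf x+\mathsf y\le2C_3\,e^{\lambda T}2^{-K}\le2C_3\,2^{-\sqrt N/2}.
\]
For $N\ge N_0$, the nonlinear term is therefore $\frac14$-Lipschitz on this ball, and the Duhamel map is a contraction of the ball into itself. Its fixed point is a classical solution by interior parabolic regularity. The correction $N|D\omega^\pi|$ is exponentially small in $\sqrt N$, so \eqref{eq:close} also holds for the gradient of $w$.

\subsection{Conclusion}

In both cases, \eqref{eq:close} gives the stated bound on the costates, as well as $\sum_c|\partial_c(w^\pi-W^\pi)|\le C/N$. Subtracting the equations, we get
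\[
\big|(\partial_t-\nu\Delta+\kappa z\cdot D)(w^\pi-W^\pi)\big|\le C/N .
\]
The maximum principle gives the bound on the values. Finally, for fixed $N$, the nonlinearity of \eqref{eq:nash} is Lipschitz on bounded sets of gradients. Duhamel's formula and Gronwall's lemma with kernel $t^{-1/2}$ give uniqueness among solutions with bounded gradient. \qed

\section{Examples}\label{sec:ex}

\subsection{Aversion in crowd motion}

The nonlocal model of Aurell and Djehiche \cite{AD}, revisited in \cite{BHL}, has
\[
H_i(x,m,p)=-\tfrac12|p|^2+\sum_j\Lambda_{ij}\,\phi*m_j(x).
\]
Since $[(\phi*m_j)^N]_k\le2^k[\phi]_k$, the Hamiltonians satisfy (H) as soon as $\phi$ has a Gevrey bound. Take terminal costs $\int\psi_i\,dm_i$ for coalitions and $\psi_i(x)$ for crowds, with a Gevrey bound on $D\psi_i$. Both theorems then apply, for any matrix $\Lambda$. For instance, one can take a Gaussian kernel with any number of coalitions. With one coalition, one can take a compactly supported kernel of order $2$. Local aversion terms are not covered.

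\subsection{Optimality of the Gevrey orders}

Let $d=1$, $I=2$, $\kappa=0$ and $H_i=-p^2/2$. Write $\overline m_i$ for the mean of $m_i$, and let $\chi:\R\to\R$ be smooth and bounded.

\paragraph{Example A ($s=2$).} Population $1$ is a coalition and population $2$ is a crowd, with
\[
h_1=\overline m_2,\qquad h_2=x\,\chi(y),\qquad y=\overline m_1 .
\]
A solution is called \emph{reduced} if $V_1=\overline m_2+\varphi_1(t,y)$ and $Q_2=q(t,y)$.

\paragraph{Example B ($s=1$).} Both populations are coalitions, with
\[
h_1=\overline m_2,\qquad h_2=-\overline m_1+\int_0^y\chi,\qquad y=\overline m_1+\overline m_2 .
\]
A solution is called \emph{reduced} if $V_1=\overline m_2+\varphi_1(t,y)$ and $V_2=-\overline m_1+\varphi_2(t,y)$. We then put $q=\partial_y\varphi_2$.

\medskip
In both examples put $p=\partial_y\varphi_1$, so that the equilibrium drifts are $-p$ and $-q$. Assumption (H) holds when $\chi$ has a Gevrey bound of order $s$.

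\begin{theorem}\label{th:sharp}
Consider Example A with $s=2$, or Example B with $s=1$.
\begin{itemize}
\item[(i)] If $\chi$ has a Gevrey bound of order $s$, every Gevrey solution is reduced.
\item[(ii)] Suppose that a reduced solution with $p,q\in C^1([0,T]\times\R)$ exists for some $T>0$. Then $\chi$ is of Gevrey class $s$ near every $y_0$ such that $\chi'(y_0)\ne0$ and $|\chi(y_0)|<1$.
\item[(iii)] For every $s'>s$, there are functions $\chi_n$ with the following properties. Each has a Gevrey bound of order $1$, and they share a Gevrey bound of order $s'$. For any $T,B>0$ and all large $n$, the datum $\chi_n$ has no Gevrey solution of order $s$ on $[0,T]$ with $\sup_t\|(p,q)(t)\|_{C^2}\le B$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $\epsilon=0$, and suppose that the given costates depend on $z$ only through $y$. The reduced form then turns the response equations into scalar parabolic equations in $(t,y)$. By uniqueness, the responses are reduced. So are all the iterates, and so is the solution constructed in Section \ref{sec:master}. By uniqueness, any Gevrey solution is reduced on a short interval. Its uniform Gevrey bounds allow us to restart the argument on intervals of fixed length.

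(ii) Reduced solutions satisfy $p(0)=0$, $q(0)=\chi$ and, in the two examples respectively,
\begin{align}
&p_t+pp_y+q_y=0, &&q_t+pq_y=0,\label{eq:A}\\
&p_t+(p+q)p_y+(1+p)q_y=0, &&q_t+(p+q)q_y+(q-1)p_y=0.\label{eq:B}
\end{align}
In both cases, the Jacobian of $(t,y)\mapsto(p,q)$ at $(0,y_0)$ is $-\chi'(y_0)^2\ne0$. Hence $t$ and $y$ are $C^1$ functions of $(p,q)$ in a half-neighborhood of $(0,\chi(y_0))$ bounded by the line $p=0$. On this line, $t=0$ and $y=\chi^{-1}(q)$.

System \eqref{eq:A} becomes
\[
y_q-pt_q+t_p=0,\qquad y_p=pt_p .
\]
The function $\xi=y-pt$ satisfies $\xi_p=-t$ and $\xi_q=-t_p$. Therefore
\[
\xi_q=\xi_{pp},\qquad\xi_p(0,q)=0,\qquad\xi(0,q)=\chi^{-1}(q).
\]
Hodograph reductions of such systems to the heat equation are known, see \cite{KO,Pav}. The even extension of $\xi$ in $p$ solves the heat equation in a full neighborhood. Solutions of the heat equation are of Gevrey class $2$ in the time variable, which here is $q$. So $\chi^{-1}$ is of class $2$, and so is $\chi$.

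System \eqref{eq:B} becomes
\[
y_q=(p+q)t_q-(1+p)t_p,\qquad y_p=(p+q)t_p+(1-q)t_q .
\]
Eliminating $y$ gives, in the weak sense,
\[
(1+p)t_{pp}+(1-q)t_{qq}+2t_p-2t_q=0,\qquad t(0,q)=0 .
\]
This equation is elliptic near $(0,\chi(y_0))$. A solution of a linear elliptic equation with analytic coefficients that vanishes on an analytic part of the boundary is analytic up to that part \cite{MN}. Hence $(\chi^{-1})'(q)=-t_p(0,q)$ is analytic, and so is $\chi$.

(iii) Let $\chi(y)=\frac14\big(\sin y+\exp(-|y|^{-1/(s'-1)})\big)$. It has a Gevrey bound of order $s'$, it is not of class $s$ near $0$, and $\chi(0)=0$, $\chi'(0)=\frac14$. Let $\chi_n$ be its convolution with a Gaussian of variance $1/n$. Suppose that the solutions described in (iii) exist along a subsequence. They are reduced by (i). By \eqref{eq:A} or \eqref{eq:B}, they are bounded in $C^2([0,T]\times\R)$. A further subsequence converges locally in $C^1$ to a solution of the same system with datum $\chi$. This contradicts the proof of (ii).
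\end{proof}

\begin{remark}
Part (iii) shows that the existence time and the bounds in Theorem \ref{th:main} cannot be controlled by any weaker Gevrey norm. Part (ii) concerns solutions that, like the data, depend on the distributions only through their means. We do not exclude other solutions of lower regularity. Example A does not satisfy the additional assumption of Theorem \ref{th:conv}, and we make no optimality claim for that theorem.
\end{remark}

\end{document}
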